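# Uniform Top-k Calibration: The Best Excess Risk Exponent Without Polynomial Dependence on the Number of Classes Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax loss is calibrated for all top-$k$ errors at once, and it bounds each excess error by a multiple of the square root of the excess risk. We determine how far this guarantee can be improved when losses are normalized by the range of their Bayes risk. First, we construct a smooth convex loss, the rank softmax, that raises the exponent from $1/2$ to $2/3$ for all $k$ simultaneously. With $m$ classes it is computed in time $O(m\log m)$, and its scale is at most twice that of softmax. Second, we prove that for every surrogate, convex or not, a larger exponent costs a factor polynomial in $m$. More precisely, for $0<\varepsilon\le 1/4$ we find, up to absolute constants, the largest normalized excess risk that can certify excess error below $\varepsilon$ for all $k\le K$, where $K<m$. It is $\varepsilon^{3/2}/\log(2K\sqrt\varepsilon)$ if $\varepsilon\ge K^{-2}$, and $\varepsilon/K$ otherwise. We obtain this from a formula that covers every set of cutoffs $k\le m/2$.

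**Index Terms.** Multiclass classification, top-$k$ error, calibration function, lower bounds, majorization, SDCA optimization.

## 1 Introduction

A classifier with many classes is usually judged by several top-$k$ errors, all computed from one ranking of the labels. Lapin, Hein and Schiele [1] distinguish the goal of doing well for one $k$ from the goal of doing well for every $k$. They design new losses for the first goal. For the second, they prove that softmax is top-$k$ calibrated for every $k$, and use this to explain its good empirical performance. We ask whether another loss can give a better guarantee for the second goal, and by how much.

To compare calibrated losses, one asks how small the excess surrogate risk must be to force every excess top-$k$ error below $\varepsilon$. A larger threshold is better. Multiplying a loss by a constant multiplies its threshold, so we divide by the *scale* of the loss, which is the range of its Bayes risk.

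With $m$ classes, the normalized threshold of softmax has order $\varepsilon^2/\log m$. For a single $k$, order $\varepsilon$ is possible. Adding up such losses over all $k$ gives order $\varepsilon/m$. Thus the standard options lose either a factor $\varepsilon$ or a factor $m$. We show that there is a better option, of order $\varepsilon^{3/2}/\log m$, and that the exponent $3/2$ cannot be lowered without losing a power of $m$.

**Table 1.** Normalized threshold for all $k<m$ simultaneously, with $0<\varepsilon\le1/4$.

| Surrogate | Threshold | Reference |
|---|---|---|
| Softmax | $\asymp\varepsilon^2/\log m$ | § 4.3 |
| Any one-vs-all scheme, if $\varepsilon m>3$ | $\le 20\varepsilon^2/\log(\varepsilon m/3)$ | Prop. 1 |
| Rank softmax | $\ge\varepsilon^{3/2}/(2\sqrt2\log m)$ | Thm. 1 |
| Best surrogate, if $\varepsilon\ge m^{-2}$ | $\asymp\varepsilon^{3/2}/\log(2m\sqrt\varepsilon)$ | Cor. 1 |
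| Best surrogate, if $\varepsilon\le m^{-2}$ | $\asymp\varepsilon/m$ | Cor. 1 |

We make the following contributions.

- In § 3 and § 4.1, we introduce the rank softmax and show that excess risk $\mathcal R$ implies excess top-$k$ error at most $(2\mathcal R^2)^{1/3}$, for every $k$ and $m$.
- In § 4.2, we determine the best threshold over all surrogates, up to absolute constants, for any set of cutoffs $k\le m/2$ and for all initial segments of cutoffs. It follows that a normalized bound for all $k$ with exponent $\alpha\in(2/3,1]$ needs a constant of order $m^{3\alpha-2}$.
- In § 4.3, we show that one-vs-all schemes cannot improve on the quadratic threshold when $\varepsilon m$ is large.
- In § 5, we reduce the evaluation of the rank softmax, and its exact dual coordinate update, to the corresponding softmax computations.

## 2 Related Work

**Top-$k$ calibration.** Yang and Koyejo [2] refine the treatment of ties in [1] and give a family of Bregman losses that are calibrated for all $k$. A consistent polyhedral surrogate for a fixed $k$ is constructed in [3]. Mao, Mohri and Zhong [4] prove quantitative top-$k$ bounds for standard losses, including a square root bound for softmax. These works analyze particular families of losses, whereas we optimize over all of them.

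**Excess risk bounds.** The binary theory is developed in [5]. Frongillo and Waggoner [6] show that consistent polyhedral losses have linear bounds, and that smooth, locally strongly convex losses have square root bounds at best. Smooth convex losses with linear bounds appear in [7], [8]. Osokin et al. [9] stress that such bounds can be compared only after normalization, and that their dependence on the number of classes matters.

The closest work is that of Cao, Bao, Feng and An [7]. They add the Bayes risk of a target loss to an entropy and take the conjugate. The rank softmax is their construction applied to the logarithm of the rank of the true label. With randomized decoding, their analysis then bounds the excess top-$k$ error by $(k+1)\mathcal R$. Our contributions are the choice of target, a bound with no factor depending on $k$ that holds for plain sorting, and the matching impossibility result.

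**Techniques.** Building a convex loss from a concave entropy is standard [10], [11], and [1] also designs losses by changing their conjugates. Isotonic regression is a known tool for problems on permutahedra [11], [12]. Lemma 1 uses the classical reading of excess risk as a Jensen gap of the Bayes risk [13]. Our lower bound rests on long chains in the majorization order. Its exponent is the one in the theorem of Greene and Kleitman [14] that the longest chain of partitions of $n$ has length of order $n^{3/2}$. We need chains that advance at prescribed cutoffs, and we construct them directly.

## 3 Loss Functions for Classification

This section defines the quantity to be optimized and introduces the new losses. All proofs are in the appendices.

**Notation.** There are $m\ge2$ classes, $\Delta$ is the probability simplex, and $e_y$ is a standard basis vector. For $p\in\Delta$, let $p_{[1]}\ge\dots\ge p_{[m]}$ be its sorted entries, $T_k(p)=\sum_{i\le k}p_{[i]}$, and $p(S)=\sum_{i\in S}p_i$.

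We write $q\prec p$ if $T_k(q)\le T_k(p)$ for all $k$. This holds exactly when $q$ is a convex combination of permutations of $p$ [15]. Logarithms are natural. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.1 Performance Metrics

A *surrogate* consists of a set $\mathcal V$ of predictions, a loss $L:\{1,\dots,m\}\times\mathcal V\to[0,\infty)$, and a decoder that maps each $v\in\mathcal V$ to a possibly random ranking of the labels. Let $S_k(v)$ be the first $k$ labels of that ranking. We assume no convexity or symmetry, and no structure on $\mathcal V$.

The Bayes risk, the conditional excess risk, and the conditional excess top-$k$ error are
$$
H(p)=\inf_v\sum_yp_yL(y,v),\qquad R(p,v)=\sum_yp_yL(y,v)-H(p),
$$
$$
r_k(p,v)=T_k(p)-\mathbb E\,p(S_k(v)).
$$
For a distribution with conditional class probabilities $p(x)$ and a predictor $v(x)$, put
$$
\mathcal R=\mathbb E\,R(p(X),v(X)),\qquad \mathcal E_k=\mathbb E\,r_k(p(X),v(X)).
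$$

The **scale** of the surrogate is $A=\sup_\Delta H-\inf_\Delta H$. For softmax, $A=\log m$. In general $A\le\max_yL(y,v_0)$ for every $v_0$. Our impossibility results therefore also apply under the usual normalization $L(y,0)\le1$.

**Definition 1.** Let $\mathcal K\subset\{1,\dots,m-1\}$ be nonempty. The *calibration function* of a surrogate is
$$
\zeta_{\mathcal K}(\varepsilon)=\inf\Big\{\mathcal R:\ \max_{k\in\mathcal K}\mathcal E_k\ge\varepsilon\Big\},
$$
where the infimum is over all predictors and all distributions on finite input spaces. The *optimal calibration function* $Z_{\mathcal K}(\varepsilon)$ is the supremum of $\zeta_{\mathcal K}(\varepsilon)/A$ over all surrogates with $A>0$.

Finite input spaces only serve to avoid measurability questions. All our positive results follow from pointwise inequalities.

### 3.2 The Rank Softmax

A continuous concave function $H\ge0$ on $\Delta$ generates the convex loss
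$$
L_H(y,f)=\max_{q\in\Delta}\{\langle q,f\rangle+H(q)\}-f_y,\qquad f\in\mathbb R^m. \tag{1}
$$
This loss is nonnegative, and its Bayes risk is $H$ by biconjugation. The Shannon entropy generates softmax. The **rank softmax** $L_0$ is generated by
$$
H_0(q)=\sum_{i=1}^mq_{[i]}\log\frac{i}{q_{[i]}},
$$
which is the Shannon entropy plus the expected logarithm of the rank.

To cover larger exponents, define $g_\gamma(t)=(t^\gamma-1)/\gamma$ for $\gamma>0$ and $g_0(t)=\log t$. For $\gamma\in[0,1)$, let $L_\gamma$ be generated by
$$
H_\gamma(q)=\sum_{i=1}^m\psi(q_i)+\sum_{l=1}^{m-1}w_l\,\big(1-T_l(q)\big), \tag{2}
$$
where $\psi(t)=t\,g_\gamma(1/t)$, $\psi(0)=0$, and $w_l=g_\gamma(l+1)-g_\gamma(l)$. Both sums are continuous and concave. The second equals $\sum_iq_{[i]}g_\gamma(i)$, so $\gamma=0$ recovers $H_0$.

The decoder of $L_\gamma$ sorts the scores $f$, with any rule for ties.

## 4 Optimal Top-k Calibration

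### 4.1 Improving on Softmax

**Theorem 1.** *Let $\gamma\in[0,1)$. The loss $L_\gamma$ has scale $A\le L_\gamma(y,0)\le2g_\gamma(m)$. For every distribution, every predictor and every $k<m$,*
$$
\mathcal R\ge\tfrac14\,\mathcal E_k^{(3-\gamma)/2}.
$$
*For the rank softmax, $A\le2\log m$ and*
$$
\max_k\mathcal E_k\le(2\mathcal R^2)^{1/3}.
$$

The two parts of $H_0$ detect different mistakes. Suppose a predictor misplaces mass $\eta$ within a block of $n$ ranks ending at rank $M$. The Shannon entropy charges about $\eta^2M/n$, which is large for narrow blocks. The rank term charges about $\eta n/M$, which is large for wide blocks. Their sum is at least of order $\eta^{3/2}$ for every width.

The theorem also applies to multilabel data with nonempty label sets. Let $p(x)$ be the law of a uniformly chosen relevant label, and average the loss over the relevant labels. Then $\mathcal E_k$ is the shortfall in expected recall-at-$k$.

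### 4.2 Limits for All Surrogates

The cost of serving a set of cutoffs depends on how many of them can be told apart at accuracy $\varepsilon$.

**Definition 2.** For $D=1,2,4,\dots$, let $\mathcal K_D=\mathcal K\cap[D,2D)$. Let $N_D$ be the largest integer $s\ge0$ such that $\mathcal K_D$ contains $s$ points at pairwise distances at least $s\varepsilon D$. The *effective number of cutoffs* is
$$
N(\mathcal K,\varepsilon)=\sum_DN_D .
$$

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and let $\mathcal K\subset\{1,\dots,\lfloor m/2\rfloor\}$ be nonempty. Then*
$$
\frac{\varepsilon}{18\,N(\mathcal K,\varepsilon)}\ \le\ Z_{\mathcal K}(\varepsilon)\ \le\ \frac{48\,\varepsilon}{N(\mathcal K,\varepsilon)}.
$$
*The left inequality holds for every nonempty $\mathcal K\subset\{1,\dots,m-1\}$. It is achieved by a convex loss on $\mathbb R^m$ with a randomized decoder, both depending on $\mathcal K$ and $\varepsilon$.*

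A single cutoff has $N=1$, and the set $\{1,3,5,10\}$ reported in [1] has $N=4$. For an initial segment, the answer has two regimes.

**Corollary 1.** *Let $\mathcal K=\{1,\dots,K\}$ with $1\le K<m$, and let $0<\varepsilon\le1/4$. Then*
$$
Z_{\mathcal K}(\varepsilon)\asymp
\begin{cases}
\varepsilon^{3/2}/\log(2K\sqrt\varepsilon)&\text{if }\varepsilon\ge K^{-2},\\
\varepsilon/K&\text{if }\varepsilon\le K^{-2}.
\end{cases}
$$

For $K=m-1$, the rank softmax is therefore optimal up to an absolute constant throughout $1/m\le\varepsilon\le1/4$. It needs neither tuning nor randomization. More generally, each loss in Theorem 1 has the smallest scale possible for its exponent, up to a constant.

**Corollary 2.** *Let $\gamma\in[0,1]$ and $c>0$. If a surrogate satisfies $\mathcal R\ge c\,\mathcal E_k^{(3-\gamma)/2}$ for all $k<m$, all distributions and all predictors, then $A\gtrsim c\,g_\gamma(m)$.*

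Equivalently, consider a bound $\max_{k<m}\mathcal E_k\le C(\mathcal R/A)^\alpha$ with $\alpha$ fixed. The best constant $C$ over all surrogates has order $(\log m)^{2/3}$ at $\alpha=2/3$, and order $m^{3\alpha-2}$ for $2/3<\alpha\le1$. The endpoint $\alpha=1$ is attained by the sum of all top-$k$ errors.

The impossibility results rest on two lemmas. Let $\bar H(p)$ be the average of $H(\sigma p)$ over all permutations $\sigma$ of the labels. The range of $\bar H$ has length at most $A$.

**Lemma 1.** *For every surrogate, $q\prec p$ implies $\bar H(q)\ge\bar H(p)$. If also $T_k(p)-T_k(q)\ge\varepsilon$ for some $k\in\mathcal K$, then $\bar H(q)-\bar H(p)\ge\zeta_{\mathcal K}(\varepsilon)$.*

**Lemma 2.** *Assume $0<\varepsilon\le1/4$, $\max\mathcal K\le m/2$ and $N_D\ge1$. There is a chain $p^0\prec\dots\prec p^t$ in $\Delta$ with $t\ge N_D/(24\varepsilon)$ such that:*

1. *each step increases $T_k$ by $\varepsilon$ for some $k\in\mathcal K_D$;*
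2. *$p^0$ has fewer than $4D$ nonzero entries;*
3. *all entries of $p^t$ are at most $1/D$.*

Each step of such a chain uses up at least $\zeta_{\mathcal K}(\varepsilon)$ of the scale, so long chains force a small calibration function. The argument applies even if every $k$ has its own decoder.

### 4.3 One-vs-All Schemes

For softmax with predicted probabilities $q$, we have $R=\mathrm{KL}(p\|q)$ and $r_k\le\|p-q\|_1$. Pinsker's inequality gives $\zeta_{\mathcal K}(\varepsilon)\ge\varepsilon^2/2$. If $1\in\mathcal K$ and $\varepsilon\le1/4$, Lemma 1 applied to $(\frac12,\frac12,0,\dots)$ and $(\frac12+\varepsilon,\frac12-\varepsilon,0,\dots)$ gives $\zeta_{\mathcal K}(\varepsilon)\le4\varepsilon^2$. So the square root bound is the true behavior of softmax.

Call a surrogate *separable* if $H(p)=\sum_yh_y(p_y)$ with concave functions $h_y:[0,1]\to\mathbb R$. Softmax is separable. So is every one-vs-all loss $\ell(f_y)+\sum_{j\ne y}\ell(-f_j)$ with $\ell\ge0$, including the logistic and smooth hinge schemes shown in [1] to be calibrated for all $k$.

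**Proposition 1.** *Let $\mathcal K=\{1,\dots,m-1\}$, $0<\varepsilon\le1/4$ and $\varepsilon m>3$. Every separable surrogate satisfies*
$$
\zeta_{\mathcal K}(\varepsilon)\le\frac{20A\,\varepsilon^2}{\log(\varepsilon m/3)}.
$$

For large $m$ and $m^{-1/2}\le\varepsilon\le1/4$, softmax is thus optimal among separable surrogates up to a constant. Improving on it in this range requires an entropy that couples the classes.

## 5 Optimization Framework

Although (1) defines the rank softmax implicitly, it differs from softmax by one preprocessing step. For $b_1\ge\dots\ge b_m$, define the isotonic regression
$$
z(b)=\operatorname*{argmin}_{z_1\ge\dots\ge z_m}\ \sum_i(z_i-b_i-\log i)^2 .
$$
Pooling adjacent violators computes it in time $O(m)$ [16]. For a general $b$, sort, apply this map, and undo the sorting. As in [1], we use the Lambert function through $V(t)=W(e^t)$, the positive solution of $V+\log V=t$.

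**Proposition 2.** *Let $b\in\mathbb R^m$, $\beta\ge0$ and $z=z(b)$. The problem*
$$
\max_{q\in\Delta}\ \langle b,q\rangle+H_0(q)-\tfrac\beta2\|q\|^2 \tag{3}
$$
*has a unique solution. For $\beta=0$ it is $q_j=e^{z_j}/\sum_ie^{z_i}$, with value $\log\sum_je^{z_j}$. For $\beta>0$ it is $q_j=V(z_j-t)/\beta$, where $t$ solves $\sum_jV(z_j-t)=\beta$.*

**Loss computation.** Taking $\beta=0$ gives
$$
L_0(y,f)=\log\sum_je^{z_j(f)}-f_y,\qquad \nabla L_0(y,f)=\operatorname{softmax}(z(f))-e_y,
$$
both in time $O(m\log m)$. The function $-H_0$ is 1-strongly convex in the $\ell_1$ norm. Hence $L_0$, like softmax, is 1-smooth in the $\ell_\infty$ norm.

**SDCA update.** Consider minimizing $\frac1n\sum_iL_0(y_i,W^\top x_i)+\frac\lambda2\|W\|_F^2$ by stochastic dual coordinate ascent [17]. Write the dual variables as $a_i=(e_{y_i}-q^i)/(\lambda n)$ with $q^i\in\Delta$, so that $W=\sum_ix_ia_i^\top$. The dual objective is $\frac1n\sum_iH_0(q^i)-\frac\lambda2\|W\|_F^2$. Expanding the square shows that its maximization over $q^i$ is problem (3) with
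$$
\beta=\frac{\|x_i\|^2}{\lambda n},\qquad b=W^\top x_i-\|x_i\|^2a_i+\beta e_{y_i}.
$$
After isotonic regression, the update needs one scalar equation of the same form as the softmax update in [1].

## 6 Conclusion

When the constant may grow only logarithmically with the number of classes, the best exponent in a normalized excess risk bound for all top-$k$ errors is $2/3$. This lies strictly between the exponent $1/2$ of softmax and the exponent $1$ available for a single $k$. A smooth convex loss with ordinary sorting attains it.

These results concern excess risk over the Bayes risk. Different losses can have different approximation errors within a restricted model class, and we have not run experiments. The practical effect of the rank term and the sharp constants in Theorem 2 remain open.

## Appendix A: Proofs from § 4

### A.1 Proof of Theorem 1

Each of the two sums in (2) lies in $[0,g_\gamma(m)]$. Since $L_\gamma(y,0)=\max H_\gamma$, the claim about the scale follows.

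By Jensen's inequality, it suffices to prove the other claims pointwise and for each way of breaking ties. Fix $p$, $f$, and a set $S$ of $k$ highest scoring labels. Assume $r=T_k(p)-p(S)>0$. By (1), every $q\in\Delta$ satisfies
$$
R(p,f)\ge\langle q-p,f\rangle+H_\gamma(q)-H_\gamma(p). \tag{4}
$$

**Choice of $q$.** By continuity, there is $\tau\in[0,1]$ with
$$
\sum_{j\in S}(\tau-p_j)_+=\sum_{i\notin S}(p_i-\tau)_+=:\eta .
$$
We have
$$
T_k(p)\le k\tau+\sum_i(p_i-\tau)_+,\qquad p(S)=k\tau+\sum_{j\in S}(p_j-\tau)_+-\eta .
$$
Subtracting gives $r\le2\eta$. In particular, $\eta>0$ and $\tau>0$.

Set $q_j=\max(p_j,\tau)$ on $S$ and $q_i=\min(p_i,\tau)$ outside $S$. This moves mass $\eta$ from the complement of $S$ into $S$, so $\langle q-p,f\rangle\ge0$.

Let $B=\{i:q_i=\tau\}$ and $n=|B|\ge2$. Let $a$ be the number of entries of $q$ above $\tau$, and put $M=a+n$. Then $M\tau\le1$, the vectors $p$ and $q$ agree outside $B$, and
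$$
\sum_{i\in B}(p_i-\tau)_+=\sum_{i\in B}(\tau-p_i)_+=\eta .
$$
Thus $q$ is obtained by averaging $p$ over $B$, and $q\prec p$. Write $H_\gamma(q)-H_\gamma(p)=I_1+I_2$ according to the two sums in (2).

**The separable term.** Since $\sum_{i\in B}(p_i-\tau)=0$,
$$
I_1=\sum_{i\in B}\big[\psi(\tau)+\psi'(\tau)(p_i-\tau)-\psi(p_i)\big].
$$
Every summand is nonnegative. On $(0,\tau]$ we have $-\psi''(t)=(1-\gamma)t^{-1-\gamma}\ge(1-\gamma)M^{1+\gamma}$. Keeping the summands with $p_i<\tau$ and applying Cauchy–Schwarz gives
$$
I_1\ge(1-\gamma)M^{1+\gamma}\,\frac{\eta^2}{2n}. \tag{5}
$$

**The rank term.** We have $I_2=\sum_lw_l(T_l(p)-T_l(q))$, again with nonnegative summands. Let $G(t)$ be the sum of the $t$ largest numbers among $p_i-\tau$, $i\in B$. The sequence $G$ is concave, vanishes at $0$ and $n$, and has maximum $\eta$. It lies above a tent of height $\eta$, so
$$
\sum_{t=1}^{n-1}G(t)\ge n\eta/2 .
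$$
The $a$ labels with $q_i>\tau$, together with the $t$ most probable labels of $B$, show that $T_{a+t}(p)\ge T_{a+t}(q)+G(t)$. Also $w_l\ge(l+1)^{\gamma-1}\ge M^{\gamma-1}$ for $l<M$. Hence
$$
I_2\ge M^{\gamma-1}\,\frac{n\eta}{2}. \tag{6}
$$

**Combining the terms.** By (4)–(6) and the inequality of arithmetic and geometric means,
$$
R\ge\sqrt{1-\gamma}\,M^\gamma\eta^{3/2}.
$$
By (6) and $n\ge2$, also $R\ge M^{\gamma-1}\eta$. Raise these inequalities to the powers $1-\gamma$ and $\gamma$ and multiply. The powers of $M$ cancel, leaving
$$
R\ge(1-\gamma)^{(1-\gamma)/2}\eta^{(3-\gamma)/2}\ge e^{-1/(2e)}2^{-3/2}r^{(3-\gamma)/2}\ge\tfrac14r^{(3-\gamma)/2}.
$$

For $\gamma=0$, we have $I_1=\sum_{i\in B}p_i\log(p_i/\tau)$. Pinsker's inequality on the block $B$, which has mass $n\tau$, gives $I_1\ge2\eta^2/(n\tau)\ge2M\eta^2/n$. Therefore
$$
R\ge\frac{2M\eta^2}{n}+\frac{n\eta}{2M}\ge2\eta^{3/2}\ge\frac{r^{3/2}}{\sqrt2}.\qquad\square
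$$

### A.2 Proof of Lemma 1

Write $q=\mathbb E[\pi p]$ for a random permutation $\pi$. Let $\sigma$ be an independent uniform permutation. Take the input $X=(\sigma,\pi)$ with conditional class probabilities $\sigma\pi p$.

Fix $\delta>0$. For each $\sigma$, choose $v_\sigma$ with $R(\sigma q,v_\sigma)\le\delta$, and predict $v_\sigma$ at $(\sigma,\pi)$. Given $\sigma$, the label has law $\sigma q$. Moreover, $\sigma\pi$ is a uniform permutation. Consequently,
$$
0\le\mathcal R\le\bar H(q)+\delta-\bar H(p),
$$
$$
\mathcal E_k=T_k(p)-\mathbb E\,(\sigma q)(S_k(v_\sigma))\ge T_k(p)-T_k(q).
$$
Both claims follow as $\delta\to0$. $\square$

### A.3 Proof of Lemma 2

Order the $N_D$ points from Definition 2 and keep the first, fourth, seventh, and so on. This gives cutoffs $k_1<\dots<k_s$ with $s=\lceil N_D/3\rceil$. Put $h=1/(3N_DD)$ and $\kappa=k_s$. Consecutive cutoffs differ by at least $\varepsilon/h$. We also have $\kappa<2D$ and $2\kappa\le m$.

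Divide the first $2\kappa$ labels into blocks
$$
B_0=(0,k_1],\qquad B_i=(k_i,k_{i+1}]\ \ (0<i<s),\qquad B_s=(\kappa,2\kappa].
$$
Every vector in the chain will be constant on each block and zero after position $2\kappa$.

**The initial vector.** For $0\le i<s$, give each label in $B_i$ probability
$$
\frac1{2\kappa}+(s-1-i)h .
$$
These blocks have total mass at least $\frac12$ and at most $\frac12+\kappa(s-1)h\le\frac12+\frac29$. Spread the remaining mass, which lies in $[\frac14,\frac12]$, evenly over $B_s$.

**The steps.** Move a packet of mass $\varepsilon$ from $B_s$ to $B_{s-1}$, then to $B_{s-2}$, and so on, leaving it in $B_0$. Each move is one step. Repeat until $\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ packets have reached $B_0$.

The vector stays nonnegative and nonincreasing, for three reasons.

- The entries in $B_s$ start at no more than $1/(2\kappa)$ and only decrease. This block loses mass at most $1/4$.
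- While an intermediate block $B_i$ holds the packet, its entries exceed their initial value by at most $h$. They therefore do not exceed those of $B_{i-1}$.
- The entries in $B_0$ only increase.

Thus $T_l$ is always the $l$-th prefix sum. A move from $B_i$ to $B_{i-1}$ decreases no prefix sum and increases $T_{k_i}$ by $\varepsilon$. The number of steps is at least $s/(8\varepsilon)\ge N_D/(24\varepsilon)$.

The initial support has size $2\kappa<4D$. The largest entry of the final vector is shared by at least $k_1\ge D$ labels, so it is at most $1/D$. $\square$

### A.4 Proof of Theorem 2

Write $N=N(\mathcal K,\varepsilon)$.

**The right inequality.** Split the values $D=2^j$ by the parity of $j$. One class contributes at least $N/2$ to $N$. Arrange the chains of Lemma 2 for this class in order of decreasing $D$.

If $D'$ precedes $D$, then $D'\ge4D$. The last vector $q$ of the chain for $D'$ and the first vector $p$ of the chain for $D$ therefore satisfy
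$$
T_l(q)\le\min(1,l/D')\le T_l(p)\qquad\text{for all }l.
$$
So the chains concatenate into one majorization chain. By Lemma 1, $\bar H$ never increases along it, and it drops by at least $\zeta_{\mathcal K}(\varepsilon)$ in at least $N/(48\varepsilon)$ steps. Hence $A\ge N\zeta_{\mathcal K}(\varepsilon)/(48\varepsilon)$.

**A surrogate for the left inequality.** For each $D$ with $\mathcal K_D\ne\emptyset$, choose a maximal subset $\mathcal N_D\subset\mathcal K_D$ with pairwise distances at least $(N_D+1)\varepsilon D$. The definition of $N_D$ gives $|\mathcal N_D|\le N_D$. By maximality, each point of $\mathcal K_D$ is within distance $2N_D\varepsilon D$ of $\mathcal N_D$.

Define a convex function and its Bregman divergence by
$$
\varphi_D(t)=\int_0^t\min(Dx,2)\,dx,\qquad d_D(u,t)=\int_t^u\big(\varphi_D'(x)-\varphi_D'(t)\big)\,dx .
$$
For $q\in\Delta$, put
$$
\ell_D(y,q)=2-\varphi_D'(q_y)+\sum_i\big(q_i\varphi_D'(q_i)-\varphi_D(q_i)\big)\ge0 .
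$$
Its expectation under $p$ is $2-\sum_i\varphi_D(p_i)+\sum_id_D(p_i,q_i)$. This is minimized at $q=p$, with a value in $[0,2]$.

Let a prediction $v$ consist of a vector $q\in\Delta$ and a ranking that sorts $q$. The decoder returns that ranking. Set
$$
L(y,v)=\sum_{D:\,\mathcal K_D\ne\emptyset}\Big(\sum_{l\in\mathcal N_D}\mathbf 1[y\notin S_l(v)]+4N_D\,\ell_D(y,q)\Big).
$$
Taking $q=p$ minimizes the expectations of all terms at once. Thus $A\le9N$ and
$$
R(p,v)=\sum_{D:\,\mathcal K_D\ne\emptyset}\Big(\sum_{l\in\mathcal N_D}r_l(p,v)+4N_D\sum_id_D(p_i,q_i)\Big). \tag{7}
$$
Also $A>0$, since the Bayes risk is larger at the uniform distribution than at a vertex. We claim that
$$
r_k(p,v)\le R(p,v)+\varepsilon/2\qquad\text{for all }k\in\mathcal K. \tag{8}
$$
Taking expectations then gives $\zeta_{\mathcal K}(\varepsilon)\ge\varepsilon/2$, which proves the left inequality.

**Proof of (8).** Let $k\in\mathcal K_D$ and choose $l\in\mathcal N_D$ with $|k-l|\le2N_D\varepsilon D$. Let $U$ be a set of $k$ most probable labels under $p$. Match $U\setminus S_k$ with $S_k\setminus U$ into disjoint pairs $(i,j)$, so that $r_k=\sum_{(i,j)}(p_i-p_j)$.

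The pairs with $i\notin S_l$ and $j\in S_l$ contribute at most $r_l$ in total, because making all these exchanges in $S_l$ produces another set of size $l$. Each remaining pair meets $S_k\triangle S_l$, so at most $|k-l|$ pairs remain.

Put $\tau=q_{[k]}\le1/D$ and $\mu=4N_D$. Every pair has $q_i\le\tau\le q_j$. Let $J(u)=\int_0^u\min(Dx,1)\,dx$. If $p_i>\tau$, then
$$
d_D(p_i,q_i)\ge\int_\tau^{p_i}\big(\varphi_D'(x)-\varphi_D'(\tau)\big)\,dx\ge J(p_i-\tau).
$$
If $p_j<\tau$, then
$$
d_D(p_j,q_j)\ge\int_{p_j}^{\tau}\big(\varphi_D'(\tau)-\varphi_D'(x)\big)\,dx\ge J(\tau-p_j).
$$
Since $\mu\ge1$, we have $u\le\mu J(u)+1/(2\mu D)$ for all $u\ge0$. Therefore
$$
p_i-p_j\le(p_i-\tau)_++(\tau-p_j)_+\le\mu\,d_D(p_i,q_i)+\mu\,d_D(p_j,q_j)+\frac1{\mu D}.
$$
Summing over the remaining pairs gives
$$
r_k\le r_l+\mu\sum_id_D(p_i,q_i)+\frac{|k-l|}{\mu D}\le R+\frac\varepsilon2,
$$
where the last step uses (7).

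**A convex version.** Let $H$ be the Bayes risk of this surrogate, and let $C$ be the convex hull of the vectors $L(\cdot,v)$. The set $C$ is compact and $H(q)=\min_{z\in C}\langle q,z\rangle$, so $H$ is continuous and concave. The convex loss $L_H$ from (1) has the same Bayes risk, and hence the same scale.

By the minimax theorem,
$$
\max_{q\in\Delta}\{\langle q,f\rangle+H(q)\}=\min_{z\in C}\max_y\,(f_y+z_y).
$$
So for each $f$ there is $z\in C$ with $z_y\le L_H(y,f)$ for all $y$. Write $z$ as a finite mixture of vectors $L(\cdot,v)$. Decode $f$ by drawing $v$ from this mixture and returning its ranking. The mean of $R(p,v)$ is at most the conditional excess risk of $f$ under $L_H$. Averaging (8) shows that it also holds for $L_H$. $\square$

### A.5 Proof of Corollary 1

Put $s=\varepsilon^{-1/2}$ and $G=\sum_{D\le K}\min(D,s)$, where $D$ ranges over powers of two. Then $G\asymp K$ if $K\le s$, and $G\asymp s\log(2K/s)$ if $K\ge s$. It suffices to show that $Z_{\mathcal K}(\varepsilon)\asymp\varepsilon/G$.

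Definition 2 implies $N_D\le D$ and $(N_D-1)N_D\varepsilon D<D$. Hence $N_D\le\min(D,1+s)\le2\min(D,s)$, and $N(\mathcal K,\varepsilon)\le2G$. The left inequality of Theorem 2 gives $Z_{\mathcal K}(\varepsilon)\gtrsim\varepsilon/G$.

For the converse, let $\mathcal K'=\{1,\dots,\min(K,\lfloor m/2\rfloor)\}$. Its largest element is at least $K/2$. It therefore contains all integers of $[D,2D)$ whenever $D=1$ or $D\le K/4$.

For such $D$, let $t$ be the largest power of two not exceeding $\min(D,s)$. There are $t$ integers in $[D,2D)$ with spacing $D/t\ge t\varepsilon D$. So this interval contributes at least $\min(D,s)/2$ to $N(\mathcal K',\varepsilon)$.

At most two terms of $G$ are omitted, and each term is at most twice its predecessor. Thus $N(\mathcal K',\varepsilon)\ge G/14$, and
$$
Z_{\mathcal K}(\varepsilon)\le Z_{\mathcal K'}(\varepsilon)\lesssim\varepsilon/G.\qquad\square
$$

### A.6 Proof of Corollary 2

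Let $\mathcal K=\{1,\dots,m-1\}$, $s\in[2,m]$ and $\varepsilon=s^{-2}$. The hypothesis gives $\zeta_{\mathcal K}(\varepsilon)\ge c\,s^{\gamma-3}$, so $A>0$ by Lemma 1. Both cases of Corollary 1 give $Z_{\mathcal K}(\varepsilon)\lesssim s^{-3}/\log(2m/s)$. Therefore
$$
A\gtrsim c\,s^\gamma\log(2m/s).
$$

If $\gamma\log(m/2)\le1$, take $s=2$ and use $g_\gamma(m)\le m^\gamma\log m\le2e\log m$. Otherwise take $s=me^{-1/\gamma}\in[2,m]$, for which
$$
s^\gamma\log(2m/s)\ge\frac{m^\gamma}{e\gamma}\ge\frac{g_\gamma(m)}e.\qquad\square
$$

### A.7 Proof of Proposition 1

Let $h$ be the average of the functions $h_y$, shifted so that $h(0)=0$. Up to an additive constant, $\bar H(p)=\sum_ih(p_i)$. Its value at the uniform distribution on $n$ labels is $c_n=nh(1/n)$. Any two of these values differ by at most $A$.

By concavity, every chord of $h$ inside $[1/m,1/2]$ has slope between $2c_1-c_2$, the slope on $[1/2,1]$, and $c_m$, the slope on $[0,1/m]$. These bounds differ by at most $2A$.

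Let $n\in[4,m/2]$ be even. Let $q$ be uniform on $n$ labels, and let $p$ equal $(1+2\varepsilon)/n$ on half of them and $(1-2\varepsilon)/n$ on the other half. Then $q\prec p$ and $T_{n/2}(p)-T_{n/2}(q)=\varepsilon$. Lemma 1 gives
$$
\zeta_{\mathcal K}(\varepsilon)\le\bar H(q)-\bar H(p)=\varepsilon\,(s_n^--s_n^+), \tag{9}
$$
where $s_n^-$ and $s_n^+$ are the chord slopes of $h$ on the left and right halves of
$$
I_n=\Big[\frac{1-2\varepsilon}n,\frac{1+2\varepsilon}n\Big]\subset\Big[\frac1m,\frac12\Big].
$$

Let $n_0$ be the least even integer that is at least $1/\varepsilon$. Let $n_{i+1}$ be the least even integer that is at least $(1+8\varepsilon)n_i$. The intervals $I_{n_i}$ have disjoint interiors, because $(1+2\varepsilon)/(1-2\varepsilon)\le1+8\varepsilon$.

We have $4\le n_0\le3/(2\varepsilon)$ and $n_{i+1}\le(1+10\varepsilon)n_i$. Hence at least $\log(\varepsilon m/3)/(10\varepsilon)$ of the $n_i$ are at most $m/2$. Chord slopes of a concave function decrease from left to right, so the differences $s_{n_i}^--s_{n_i}^+$ over these indices sum to at most $2A$. Summing (9) proves the claim. $\square$

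## Appendix B: Proofs from § 5

### B.1 Proof of Proposition 2

The objective of (3) is strictly concave, so its maximizer is unique. Assume $b$ is nonincreasing. Sorting $q$ cannot decrease the objective, so we may restrict to nonincreasing $q$. For such $q$ the objective equals $\langle u,q\rangle+\Phi(q)$, where
$$
u_i=b_i+\log i,\qquad\Phi(q)=-\sum_iq_i\log q_i-\tfrac\beta2\|q\|^2 .
$$

The vector $z$ is the projection of $u$ onto the cone of nonincreasing vectors. Thus $\langle u-z,q\rangle\le0$ for every $q$ in that cone. Moreover, $u-z$ sums to zero on each level set of $z$, since a small shift of that level in either direction stays in the cone. So equality holds whenever $q$ is constant on the level sets of $z$.

Let $q^*$ maximize $\langle z,q\rangle+\Phi(q)$ over all of $\Delta$. The optimality conditions read
$$
\log q_j^*+\beta q_j^*=z_j-\text{const},
$$
and they give the stated formulas for both $\beta=0$ and $\beta>0$.

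In either case, $q_j^*$ is an increasing function of $z_j$. Hence $q^*$ is nonincreasing and constant on the level sets of $z$. For every nonincreasing $q\in\Delta$,
$$
\langle u,q\rangle+\Phi(q)\le\langle z,q\rangle+\Phi(q)\le\langle z,q^*\rangle+\Phi(q^*)=\langle u,q^*\rangle+\Phi(q^*).
$$
Therefore $q^*$ solves (3). For $\beta=0$, its value is $\log\sum_je^{z_j}$. $\square$
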